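# FREE MATERIAL DESIGN VIA SEMIDEFINITE PROGRAMMING. A SHORT PROOF FOR THE MULTI-LOAD CASE WITH CONTACT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discretized multi-load free material design, one chooses an elasticity matrix on each finite element so that the largest of several compliances is as small as possible. Ben-Tal, Kočvara, Nemirovski and Zowe proved that this problem, with unilateral contact, has the same optimal value as an explicit semidefinite program. They also proved that the central path of the program exists and that its points yield feasible designs with an explicit error bound. They assume that the contact and resource constraints can be satisfied strictly and that rigid body motions are excluded. We give a short proof of all three statements under the same assumptions. Feasibility and near-optimality of the design are four instances of one inequality, and existence of the central path comes from the weak duality estimate. No minimax, separation or duality theorem is used, and no interior-point theory.

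## 1. Introduction.

How stiff can an elastic body be made if the designer may choose its elasticity tensor at every point, paying only for the trace of that tensor? This is the question of *free material design*, which originates with Bendsøe et al. [3] and Ringertz [12]. Numerical methods for it, including models with rigid obstacles, were developed in [9, 14]; see [8] for a survey.

A structure usually has to carry several loads at different times, and is then judged by the worst of them. For this case Ben-Tal, Kočvara, Nemirovski and Zowe [1] found a semidefinite program that contains no material variables (see also [10]). Their two main results, Theorems 3.1 and 3.2 of [1], say that under three regularity assumptions (**A**, **B**, **C** below) the program has the right optimal value, and that nearly optimal materials can be recovered from its central path.

The proof in [1, Section 6] first transforms the design problem into the program. It passes through a saddle-point form, penalization, an exchange of inf and sup, an eigenvalue formula, Schur complements and a closure argument. It then obtains the central path from the general theory in [11] and a separate estimate of level sets. Finally it writes out the optimality conditions block by block and recombines them. Equality of optimal values can also be reached through the conic duality theorem and an elimination of variables, as in the treatment of structural design in [2, Section 4.8]. Saddle-point arguments are a further standard tool in this area [4, 7]. Such arguments rest on a general duality or minimax theorem, and they leave the statements about the central path still to be proved.

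The purpose of this paper is to prove both theorems directly, with two savings.

- The design problem is never transformed. One estimate compares a design with a point of the program. It gives weak duality and, applied to one isotropic design, the existence of the central path.
- The optimality conditions are never expanded into blocks. They give one inequality, and each required property of the recovered design follows by substituting one vector into it. In particular, the loads are treated one at a time.

The program, the scaling $v^\ell=\lambda_\ell u^\ell$ and the recovery formula are due to [1]. So is the idea of pairing the multiplier with positive semidefinite matrices, and our argument is a simplification of theirs. The multiplier of a central point and its duality gap are standard [11, 13], and (5.2) below is the easy half of the Schur complement lemma. What we need of these facts is proved here. The existence theorem for the continuum model [1, Theorem 2.1] is a separate result and is not discussed.

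## 2. Problem formulation.

We use the finite element model of [1]. The body consists of $M$ elements of volumes $\omega_m>0$, and a displacement is a vector $u\in\mathbb R^D$. The weighted strains at the $S$ quadrature points of element $m$ form a $d\times S$ matrix $\zeta_m(u)$, which is linear in $u$. A *design* is a collection $E=(E_1,\dots,E_M)$ of symmetric $d\times d$ matrices. We put

$$G_m(u)=\zeta_m(u)\zeta_m(u)^T,\qquad q_E(u)=\sum_{m=1}^M\omega_m\operatorname{tr}\big(E_mG_m(u)\big).$$

There are $L$ loads $f^\ell\in\mathbb R^D$. Under load $\ell$, the obstacles confine the displacement to $U^\ell=\{u\mid C^\ell u\le\delta^\ell\}$. The worst-case compliance of $E$ is

$$\phi(E)=\max_{1\le\ell\le L}\ \sup_{u\in U^\ell}\big[2(f^\ell)^Tu-q_E(u)\big].$$

Given a resource $\alpha$ and bounds $0\le r_m^-\le r_m^+<\infty$, the design problem is

$$\phi^*=\inf\Big\{\phi(E)\ \Big|\ E_m\succeq0,\ \ r_m^-\le\operatorname{tr}E_m\le r_m^+\ \text{ for all } m,\ \ \sum_m\omega_m\operatorname{tr}E_m\le\alpha\Big\}.\tag{2.1}$$

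The assumptions are those of [1].

**A.** For each $\ell$ there is $u_0^\ell$ with $C^\ell u_0^\ell<\delta^\ell$.

**B.** If $\zeta_m(u)=0$ for all $m$, then $u=0$.

**C.** $r_m^-<r_m^+$ for all $m$, and $\sum_m\omega_mr_m^-<\alpha$.

## 3. Semidefinite reformulation.

### 3.1. The dual program.

The variable is

$$x=(v^1,\dots,v^L,\lambda,\nu,\rho^+,\rho^-)\in(\mathbb R^D)^L\times\mathbb R^L\times\mathbb R\times\mathbb R^M\times\mathbb R^M .$$

With $s_m^\pm=\omega_mr_m^\pm$ and $a_m=\nu+\rho_m^+-\rho_m^-$, define $e^Tx=\sum_\ell\lambda_\ell$ and

$$\psi(x)=2\sum_\ell(f^\ell)^Tv^\ell-\alpha\nu+\sum_m(s_m^-\rho_m^--s_m^+\rho_m^+),$$

$$\mathcal A_mx=\begin{pmatrix}a_mI_d&\zeta_m(v^1)&\cdots&\zeta_m(v^L)\\ \zeta_m(v^1)^T&\lambda_1I_S&&\\ \vdots&&\ddots&\\ \zeta_m(v^L)^T&&&\lambda_LI_S\end{pmatrix}.$$

Let $\mathcal Ax$ be the block-diagonal matrix with blocks

$$\mathcal A_1x,\dots,\mathcal A_Mx,\qquad \operatorname{Diag}(\lambda_\ell\delta^\ell-C^\ell v^\ell)\ \ (1\le\ell\le L),\qquad \operatorname{Diag}(\rho^+),\quad\operatorname{Diag}(\rho^-),\quad\nu .$$

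Both $\psi$ and $\mathcal A$ are linear in $x$, with no constant term. The order of $\mathcal Ax$ is

$$\vartheta=M(LS+d+2)+\sum_\ell\dim(\delta^\ell)+1 .$$

The semidefinite program of [1] is

$$\psi^*=\sup_{x\in\mathcal X}\psi(x),\qquad \mathcal X=\{x\mid\mathcal Ax\succeq0,\ e^Tx=1\}.\tag{3.1}$$

Let $\mathcal X'=\{x\in\mathcal X\mid\mathcal Ax\succ0\}$. This set is nonempty by **A**: take $\lambda_\ell=1/L$, $v^\ell=u_0^\ell/L$, $\rho_m^\pm=1$ and $\nu$ large. Hence it is the relative interior of $\mathcal X$, and it is dense in $\mathcal X$. For $t>0$, a *central approximate solution* $x(t)$ is a minimizer over $\mathcal X'$ of

$$-t\psi(x)-\ln\det\mathcal Ax.\tag{3.2}$$

For a symmetric matrix $W$ of order $\vartheta$, let $\Xi_m$ be its $d\times d$ submatrix in the position that $a_mI_d$ occupies in $\mathcal Ax$. We call this position the *$m$-th corner*. The design associated with $W$ is

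$$E(W)=(\omega_1^{-1}\Xi_1,\dots,\omega_M^{-1}\Xi_M).$$

### 3.2. The main results.

The two theorems carry the same numbers as in [1]. They are proved in Section 5.

**THEOREM 3.1.** *Under assumptions* **A**, **B**, **C**, *we have $\phi^*=\psi^*$.*

**THEOREM 3.2.** *Assume* **A**, **B**, **C** *and let $t>0$.*

(i) *A central approximate solution $x(t)$ exists.*

(ii) *For any such solution, the design $E^+=E\big(t^{-1}[\mathcal Ax(t)]^{-1}\big)$ is feasible for* (2.1), *and*

$$\phi(E^+)\le\psi(x(t))+\vartheta/t\le\phi^*+\vartheta/t .$$

The quantity $\vartheta/t$ is the error bound $\Delta(t)$ of [1]. The preprint of [1] prints the letters $N,k,D$ in that bound in place of $M,L,d$. Its formula (6.13) and its Section 4 show that the order of $\mathcal Ax$ is meant.

## 4. Computational issues.

Two variants follow from the same proof. Neither is needed for the main results.

First, an algorithm finds central points only approximately. The usual Newton correction of the multiplier [11, 13] makes exact centering unnecessary.

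**PROPOSITION 4.1.** *Assume* **A**, **B**, **C**. *Let $t>0$, $x\in\mathcal X'$ and $X=\mathcal Ax$. Let $p$ be the Newton direction of* (3.2) *at $x$ within the hyperplane $e^Tx=1$, and put $H=X^{-1/2}(\mathcal Ap)X^{-1/2}$. If $\operatorname{tr}H^2\le1$, then the design $E\big(t^{-1}X^{-1/2}(I-H)X^{-1/2}\big)$ is feasible, and its worst-case compliance is at most $\phi^*+(\vartheta+\sqrt\vartheta)/t$.*

Second, **B** fails for a body held only by obstacles, such as the spanner in [1, Example 3]. It can be weakened to a compatibility condition of the kind familiar from the Signorini problem [6].

**B′.** For each $\ell$: if $u\ne0$, $C^\ell u\le0$ and $\zeta_m(u)=0$ for all $m$, then $(f^\ell)^Tu<0$.

**PROPOSITION 4.2.** *Theorems* 3.1 *and* 3.2 *hold under* **A**, **B′**, **C**.

## 5. Proofs of Theorems 3.1 and 3.2.

We use throughout that $\operatorname{tr}(PQ)\ge0$ for $P,Q\succeq0$. The symbol $|\cdot|$ denotes the $\ell_1$-norm.

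### 5.1. Comparing (2.1) with (3.1).

Let $E$ be a feasible design and $x\in\mathcal X'$. Then $\lambda_\ell>0$ and $u^\ell:=v^\ell/\lambda_\ell\in U^\ell$. Put $\tau_m=\omega_m\operatorname{tr}E_m$ and

$$\sigma_E(x)=\nu\Big(\alpha-\sum_m\tau_m\Big)+\sum_m\rho_m^+(s_m^+-\tau_m)+\sum_m\rho_m^-(\tau_m-s_m^-)\ \ge\ 0 .$$

We claim that

$$\psi(x)+\sigma_E(x)\ \le\ \sum_\ell\lambda_\ell\big[2(f^\ell)^Tu^\ell-q_E(u^\ell)\big]\ \le\ \phi(E).\tag{5.1}$$

Indeed, for the block row $T_m=[\,I_d,\,-\zeta_m(u^1),\dots,-\zeta_m(u^L)\,]$ we have

$$0\preceq T_m(\mathcal A_mx)T_m^T=a_mI_d-\sum_\ell\lambda_\ell G_m(u^\ell).\tag{5.2}$$

Multiplying by $\omega_mE_m$, taking traces and summing over $m$ gives $\sum_ma_m\tau_m\ge\sum_\ell\lambda_\ell q_E(u^\ell)$. By the definitions,

$$\psi(x)+\sigma_E(x)=2\sum_\ell(f^\ell)^Tv^\ell-\sum_ma_m\tau_m,$$

so the first inequality in (5.1) follows. The second holds because each bracket is at most $\phi(E)$ and $\sum_\ell\lambda_\ell=1$.

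Since $\mathcal X'$ is dense in $\mathcal X$, (5.1) yields

$$\psi^*\le\phi^*.\tag{5.3}$$

### 5.2. Proof of Theorem 3.2(i).

Take the isotropic design $E_m=d^{-1}(r_m^-+\varepsilon)I_d$. By **C**, for small $\varepsilon>0$ it satisfies all trace constraints strictly. Hence $\sigma_E(x)\ge\kappa(\nu+|\rho^+|+|\rho^-|)$ on $\mathcal X'$ for some $\kappa>0$. By **B**, the quadratic form $q_E$ is positive definite, so for some $K$,

$$2(f^\ell)^Tw-q_E(w)\le K-\kappa|w|\qquad\text{for all }\ell\text{ and }w.\tag{5.4}$$

Also $\lambda_\ell q_E(u^\ell)=q_E(v^\ell)/\lambda_\ell\ge q_E(v^\ell)$. Thus the first inequality in (5.1) gives

$$\psi(x)\le LK-\kappa(|x|-1)\qquad(x\in\mathcal X').$$

Now consider $g(x)=e^{t\psi(x)}\det\mathcal Ax$ on the closed set $\mathcal X$. This function is continuous, positive on $\mathcal X'$ and zero on $\mathcal X\setminus\mathcal X'$. It tends to zero as $|x|\to\infty$, because $\det\mathcal Ax$ is a polynomial. So $g$ attains its maximum at a point of $\mathcal X'$. That point minimizes $-\ln g$, which is (3.2). ∎

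### 5.3. Proof of Theorem 3.2(ii) and Theorem 3.1.

**LEMMA 5.1.** *Let $e^Tx=1$, and let $W\succeq0$ satisfy*

$$\psi(h)+\operatorname{tr}(W\mathcal Ah)=0\qquad\text{whenever }e^Th=0.\tag{5.5}$$

*Then $E(W)$ is feasible for* (2.1), *and $\phi(E(W))\le\theta:=\psi(x)+\operatorname{tr}(W\mathcal Ax)$.*

*Proof.* For an arbitrary vector $y$, put $h=y-(e^Ty)x$ in (5.5). This gives $\psi(y)+\operatorname{tr}(W\mathcal Ay)=\theta\,e^Ty$.

Suppose that $\mathcal Ay$ becomes positive semidefinite when a symmetric matrix $Y_m$ is added to its $m$-th corner, for each $m$. Pairing the resulting matrix with $W$ gives $\operatorname{tr}(W\mathcal Ay)+\sum_m\operatorname{tr}(\Xi_mY_m)\ge0$, that is,

$$\psi(y)\ \le\ \theta\,e^Ty+\sum_m\operatorname{tr}(\Xi_mY_m).\tag{5.6}$$

We make four substitutions. All components of $y$ and all matrices $Y_m$ that are not listed are zero.

| $y$ | added to the corners | (5.6) becomes |
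|---|---|---|
| $\nu=1$ | $Y_m=-I_d$ for all $m$ | $\sum_m\operatorname{tr}\Xi_m\le\alpha$ |
| $\rho_j^+=1$ | $Y_j=-I_d$ | $\operatorname{tr}\Xi_j\le s_j^+$ |
| $\rho_j^-=1$ | $Y_j=I_d$ | $\operatorname{tr}\Xi_j\ge s_j^-$ |
| $\lambda_\ell=1,\ v^\ell=u\in U^\ell$ | $Y_m=G_m(u)$ for all $m$ | $2(f^\ell)^Tu-q_{E(W)}(u)\le\theta$ |

Each substitution is admissible. In the first three rows, the modified matrix has a single nonzero entry, a $1$ on the diagonal. In the last row, its only possibly nonzero blocks are $\operatorname{Diag}(\delta^\ell-C^\ell u)\succeq0$ and, up to zero rows and columns,

$$\begin{pmatrix}G_m(u)&\zeta_m(u)\\ \zeta_m(u)^T&I_S\end{pmatrix}=\begin{pmatrix}\zeta_m(u)\\ I_S\end{pmatrix}\begin{pmatrix}\zeta_m(u)\\ I_S\end{pmatrix}^{T}\succeq0 .$$

Each $\Xi_m$ is a principal submatrix of $W$, so $\Xi_m\succeq0$. The first three rows therefore say that $E(W)$ is feasible. The last row says that $\phi(E(W))\le\theta$. ∎

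Now let $W=t^{-1}[\mathcal Ax(t)]^{-1}\succ0$. The derivative of (3.2) at $x(t)$ in a direction $h$ is $-t[\psi(h)+\operatorname{tr}(W\mathcal Ah)]$. It vanishes when $e^Th=0$, so (5.5) holds. Moreover $\operatorname{tr}(W\mathcal Ax(t))=\vartheta/t$. By the lemma, $E^+$ is feasible, and together with (5.3) we get

$$\phi^*\le\phi(E^+)\le\psi(x(t))+\vartheta/t\le\psi^*+\vartheta/t\le\phi^*+\vartheta/t .$$

This is Theorem 3.2(ii). By part (i) the chain holds for every $t>0$, and letting $t\to\infty$ gives Theorem 3.1. ∎

### 5.4. Proofs of the variants.

*Proof of Proposition* 4.1. The Newton equation says that, whenever $e^Th=0$,

$$\operatorname{tr}\big(X^{-1}(\mathcal Ap)X^{-1}\mathcal Ah\big)=t\psi(h)+\operatorname{tr}(X^{-1}\mathcal Ah).$$

This is (5.5) for $W=t^{-1}X^{-1/2}(I-H)X^{-1/2}$. From $\operatorname{tr}H^2\le1$ we get $W\succeq0$ and $\operatorname{tr}(WX)=(\vartheta-\operatorname{tr}H)/t\le(\vartheta+\sqrt\vartheta)/t$. Apply Lemma 5.1 and (5.3). ∎

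*Proof of Proposition* 4.2. Assumption **B** was used only for (5.4). That estimate was applied only to $w=v^\ell$, which satisfies $C^\ell w\le\max(\delta^\ell,0)$ componentwise. It therefore suffices to prove (5.4) for such $w$, with $\kappa$ decreased if necessary.

If no $K$ and $\kappa>0$ work, there are an index $\ell$ and such vectors $w_j$ with

$$2(f^\ell)^Tw_j-q_E(w_j)>j-|w_j|/j,\qquad j=1,2,\dots$$

Then $|w_j|\to\infty$, and along a subsequence $w_j/|w_j|\to u\ne0$, with $C^\ell u\le0$. Dividing the inequality by $|w_j|^2$ gives $q_E(u)=0$, so all $\zeta_m(u)$ vanish. Dropping $-q_E(w_j)\le0$ and dividing by $|w_j|$ gives $(f^\ell)^Tu\ge0$. This contradicts **B′**. ∎
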